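# Risk-Sensitive Performance of Linear Primal-Dual Methods with Application to Communication Graphs for Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the primal-dual method for an equality-constrained, strictly convex quadratic program is driven by white noise, its mean cost is known not to depend on the constraints. We ask whether the fluctuations of the cost share this property, and show that in general they do not. For noise entering the primal equation, we give an exact variational formula for the risk-sensitive (exponential) cost. For positive risk parameters below the threshold of the unconstrained gradient flow, this cost is convex and nonincreasing in the gain of the dual dynamics. It lies between two sharp, explicit bounds, the upper one being the cost without constraints. We determine its distance from the lower bound up to dimension-free factors, and the exact number of constraints needed to reach that bound at high gain. We then consider frequency controllers with uniform time constants, for which all communication trees have the same $\mathcal H_2$ norm. For parameters in a fixed range, the star is within a size-independent constant of the worst possible risk at every gain, while the path at high gain is within such a constant of the best.

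## I. INTRODUCTION

A primal-dual algorithm that runs online is continually pushed away from its optimizer by disturbances. Simpson-Porco, Poolla, Monshizadeh and Dörfler [1], [2] measured this effect for quadratic programs, using the $\mathcal H_2$ norm with the objective's own quadratic form as the output. They found that this norm depends on neither the objective nor the constraints. In distributed frequency control the constraints encode the communication graph, so by this measure a line of buses is exactly as good as a hub.

The $\mathcal H_2$ norm is a mean, however, and an operator also cares how far the cost accumulated over an operating period may exceed its mean. This leads to our question: *are the constraints also irrelevant to the fluctuations of the cost, and if not, which constraints are best?* We study it through the exponential cost of risk-sensitive control [3], which bounds the probability of a cost overrun on every horizon.

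### A. Risk in Optimization Algorithms and Diffusions

The journal version [2] of [1] treats regularized and augmented algorithms in the $\mathcal H_2$ norm, and leaves $\mathcal H_\infty$ analysis aside. Upper bounds on $\mathcal L_2$ gains appear in [4]. Risk-averse guarantees for a discrete-time primal-dual method are given in [5], and the risk-sensitive index of unconstrained momentum methods is computed in [6]. To our knowledge, the dependence of this index on the constraints has not been determined.

The closest ideas come from statistical physics and sampling. For a single damped particle, fluctuations of the injected power are insensitive to a harmonic potential [7]. For diffusions, a drift that *preserves the invariant measure* adds a nonnegative term to the large-deviation rate function, quadratic in the size of the drift [8]–[10]. Variance formulas for quadratic observables appear in [11].

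Constraints generally change the invariant measure of the primal-dual dynamics, but they preserve that of the transposed system, which has the same index. Our variational formula is an explicit matrix counterpart of the decomposition in [8]–[10] for that system, and the mechanism behind monotonicity in the gain is theirs. We prove the formula directly, and use it to compare different constraint matrices uniformly in the dimension.

### B. Contributions

Section II reviews the model, in which noise enters the primal equation, and defines the index. In Section III we show that the $\mathcal H_\infty$ norm is nonincreasing in the dual gain (Proposition 3.1) and derive the variational formula (Theorem 3.2). The remaining results assume a risk parameter below the unconstrained threshold. We find the low- and high-gain limits of the index and decide when it is strictly monotone (Theorem 3.4). Theorem 3.5 is a two-sided estimate valid for all constraints and gains, and Corollary 3.6 counts the constraints needed for minimal risk. Section IV compares communication trees.

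*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\succeq$ is the semidefinite order. The imaginary unit is $\mathrm i$.

## II. REVIEW OF PRIMAL-DUAL METHODS AND THE RISK-SENSITIVE INDEX

### A. The Disturbed Primal-Dual Method

Consider minimizing $\frac12x^\top Qx+c^\top x$ subject to $Sx=e$, where $Q\succ0$ and $S\in\mathbb R^{r\times n}$ has rank $r<n$. In error coordinates, the primal-dual method with unit white noise $\eta$ acting on $c$ is

$$\tau_x\dot x=-Qx-S^\top\nu+B\eta,\qquad \tau_\nu\dot\nu=Sx,\qquad y=\tfrac1{\sqrt2}Q^{1/2}x, \tag{1}$$

where $\tau_x,\tau_\nu$ are positive diagonal matrices and $B\ne0$. The system is exponentially stable [1, Lemma 2.1]. Let $G$ be its transfer matrix. We allow $r=0$, which gives the unconstrained gradient flow.

Passing to the state $z=(\tau_x^{1/2}x,\tau_\nu^{1/2}\nu)$ replaces $(Q,S,B)$ by

$$\big(\tau_x^{-1/2}Q\tau_x^{-1/2},\ \ \tau_\nu^{-1/2}S\tau_x^{-1/2},\ \ \tau_x^{-1/2}B\big)$$

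and makes both time constants the identity. We use this normalization from now on, and set $D=BB^\top$, $P=S^\top S$, and

$$J=\begin{bmatrix}0&-S^\top\\S&0\end{bmatrix},\quad R=\begin{bmatrix}Q&0\\0&0\end{bmatrix},\quad \bar D=\begin{bmatrix}D&0\\0&0\end{bmatrix},\quad A=J-R.$$

The result of [1] reads $\|G\|_{\mathcal H_2}^2=\frac14\operatorname{Tr}D$. Applying a *dual gain* $\gamma>0$ means dividing $\tau_\nu$ by $\gamma$, which replaces the normalized $S$ by $\sqrt\gamma S$. This leaves the $\mathcal H_2$ norm unchanged.

### B. The Risk-Sensitive Index

Let $z(0)=0$ and $C_T=\int_0^T\|y(t)\|^2dt$. Define

$$\Lambda(\theta)=\lim_{T\to\infty}\frac1T\log\mathbb E\,e^{\theta C_T},\qquad \theta_*=\frac1{2\|G\|_{\mathcal H_\infty}^2}.$$

The following facts are standard; see [3].

**Lemma 2.1 (Riccati Formula):** For $0<\theta<\theta_*$, the equation

$$AY+YA^\top+YRY+\theta\bar D=0 \tag{2}$$

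has a solution $Y\succeq0$ with $A+YR$ Hurwitz, and $\Lambda(\theta)=\frac12\operatorname{Tr}RY$. Moreover, $\mathbb P(C_T\ge aT)\le e^{-T(\theta a-\Lambda(\theta))}$ for all $a,T>0$.

*Proof:* The bounded real lemma [12, Cor. 13.24] provides $Y$. It also provides $\Omega\succeq0$ with $A^\top\Omega+\Omega A+\Omega\bar D\Omega+\theta R=0$ and $A+\bar D\Omega$ Hurwitz. The Hamiltonian matrices of these two equations are related by transposition and a diagonal similarity. Summing their stable eigenvalues gives $\operatorname{Tr}\bar D\Omega=\operatorname{Tr}RY$.

Itô's formula for $\frac12z^\top\Omega z$ and Girsanov's theorem give

$$\mathbb E\,e^{\theta C_T}=e^{\frac T2\operatorname{Tr}RY}\ \tilde{\mathbb E}\,e^{-\frac12z(T)^\top\Omega z(T)},$$

where under $\tilde{\mathbb E}$ the drift matrix is $A+\bar D\Omega$. The last factor is at most one. By stability and Jensen's inequality, it is bounded away from zero uniformly in $T$. The tail bound follows from Markov's inequality. $\square$

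## III. RISK-SENSITIVE PERFORMANCE OF PRIMAL-DUAL METHODS

Let $\theta_0=1/\lambda_{\max}(Q^{-1}D)$. For $0<\theta<\theta_0$, put $\beta=(1-\theta/\theta_0)^{-1/2}$. For a symmetric matrix $N$, let $\mathcal P(N)=\sum\Pi N\Pi$, summed over the orthogonal projections $\Pi$ onto the eigenspaces of $P$, including its kernel. We first locate the threshold $\theta_*$.

**Proposition 3.1 ($\mathcal H_\infty$ Performance):** Without constraints, $\theta_*=\theta_0$. With constraints, $\theta_*\ge\theta_0$, and $\theta_*$ is nondecreasing in the dual gain, with high-gain limit $1/\lambda_{\max}(\mathcal P(Q)^{-1}\mathcal P(D))$.

*Proof:* With $H=\omega I-\gamma P/\omega$, we have $\sqrt2\,G(\mathrm i\omega)=Q^{1/2}(Q+\mathrm iH)^{-1}B$, and so $2G^*G=B^\top(Q+HQ^{-1}H)^{-1}B$. Writing $\omega=\sqrt\gamma\,w$ and $H_w=wI-P/w$ gives

$$\theta_*=\inf\big\{v^\top Qv+\gamma\|Q^{-1/2}H_wv\|^2:\ w>0,\ v^\top Dv=1\big\}.$$

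This proves everything except the limit.

The claimed limit is the minimum of $v^\top Qv$ over eigenvectors of $P$ with $v^\top Dv=1$. If $Pv=\sigma^2v$ with $\sigma\ge0$, then $H_wv\to0$ as $w\downarrow\sigma$, so this minimum bounds $\theta_*$ from above. Conversely, as $\gamma\to\infty$, near-minimizers have $v$ bounded, $v$ bounded away from zero, and $H_wv\to0$. Since $\|H_wv\|\ge\|(wI-P^{1/2})v\|$, their limit points are eigenvectors of $P$. $\square$

For positive definite $\Gamma\in\mathbb R^{n\times n}$ and $\Xi\in\mathbb R^{r\times r}$, define

$$f(\Gamma)=\theta\operatorname{Tr}D\Gamma-\operatorname{Tr}Q(\Gamma+\Gamma^{-1}-2I),$$

$$\psi(\Gamma,\Xi)=\|\Xi^{-1/2}(S\Gamma-\Xi S)Q^{-1/2}\|_F^2.$$

When $r=0$, both $\Xi$ and $\psi$ are absent.

**Theorem 3.2 (Variational Formula):** For the system (1) and $0<\theta<\theta_*$,

$$\boxed{\ \Lambda(\theta)=\frac14\max_{\Gamma\succ0,\ \Xi\succ0}\big[f(\Gamma)-\psi(\Gamma,\Xi)\big].\ } \tag{3}$$

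If $\theta<\theta_0$, there is a maximizer with $I\preceq\Gamma\preceq\beta I$ and $I\preceq\Xi\preceq\beta I$.

*Proof:* Put $X=I-Y=\begin{bmatrix}X_1&U^\top\\U&X_2\end{bmatrix}$. Then $A_c=J-XR$ is Hurwitz and $4\Lambda=2\operatorname{Tr}Q(I-X_1)$. Equation (2) becomes

$$XRX-JX+XJ=R-\theta\bar D, \tag{4}$$

whose blocks are

$$X_1QX_1+S^\top U+U^\top S=Q-\theta D, \tag{5a}$$

$$UQX_1-SX_1+X_2S=0, \tag{5b}$$

$$UQU^\top-SU^\top-US^\top=0. \tag{5c}$$

Multiply (5a) by $\Gamma$ and (5c) by $\Xi$, and add the traces. With $W=S\Gamma-\Xi S$, the result is

$$\operatorname{Tr}\Gamma X_1QX_1+\operatorname{Tr}\Xi UQU^\top+2\operatorname{Tr}U^\top W=\operatorname{Tr}\Gamma(Q-\theta D).$$

Completing squares gives

$$4\Lambda-f+\psi=\|Q^{1/2}(X_1-\Gamma^{-1})\Gamma^{1/2}\|_F^2+\|\Xi^{-1/2}(\Xi UQ+W)Q^{-1/2}\|_F^2. \tag{6}$$

Thus $f-\psi\le4\Lambda$. By (5b), both squares vanish at $(\Gamma,\Xi)=(X_1^{-1},X_2^{-1})$. To obtain (3), it remains to show that $X_1,X_2\succ0$.

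Let $F=\operatorname{diag}(I_n,-I_r)$. The matrix $X'=-FXF$ differs from $X$ by the signs of $X_1$ and $X_2$, so it also solves (5). All eigenvalues of $J-X'R=-FA_cF$ have positive real part. Subtracting the two instances of (4) shows that $\Delta=X-X'=2\operatorname{diag}(X_1,X_2)$ satisfies

$$A_c\Delta+\Delta A_c^\top+\Delta R\Delta=0.$$

Hence $\Delta\succeq0$, and $\ker\Delta$ is invariant under $A_c^\top$. On this kernel $A_c^\top$ agrees with $(J-X'R)^\top$. These matrices have disjoint spectra, so the kernel is trivial.

Finally, let $\theta<\theta_0$ and $V=X-\beta^{-1}I$. Equation (4) gives

$$A_cV+VA_c^\top=-VRV-\theta(R/\theta_0-\bar D)\preceq0,$$

so $V\succeq0$. Together with $Y\succeq0$, this yields $\beta^{-1}I\preceq X\preceq I$, and the bounds on the maximizer follow. $\square$

The constraints enter (3) only through $\psi$, which measures the failure of $\Gamma$ to commute with $P$. To make this precise, choose orthonormal bases in which $S=[\operatorname{diag}(\sigma_1,\dots,\sigma_r)\ \ 0]$, with singular values $\sigma_j>0$. Set $\sigma_j=0$ for $j>r$. Matrix entries in the rest of this section refer to these bases.

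**Lemma 3.3 (Commutator Bounds):** For symmetric $\Gamma$ and $\Xi$,

$$\|S\Gamma-\Xi S\|_F^2\ge\tfrac12\sum_{j,l}(\sigma_j-\sigma_l)^2\Gamma_{jl}^2.$$

If $\Xi$ is the leading $r\times r$ block of $\Gamma$, the left side is at most $\sum_{j,l}(\sigma_j-\sigma_l)^2\Gamma_{jl}^2$. In particular, $\Gamma\succ0$ commutes with $P$ if and only if $\psi(\Gamma,\Xi)=0$ for some $\Xi\succ0$.

*Proof:* Pad $S$ and $\Xi$ with zeros to size $n\times n$. With $a=\Gamma_{jl}$ and $b=\Xi_{jl}$, the squares of entries $(j,l)$ and $(l,j)$ of $S\Gamma-\Xi S$ sum to

$$\tfrac12(\sigma_j+\sigma_l)^2(a-b)^2+\tfrac12(\sigma_j-\sigma_l)^2(a+b)^2\ge(\sigma_j-\sigma_l)^2a^2.$$

Summing over $j,l$ gives the first claim. When $\Xi$ is the leading block, entry $(j,l)$ equals $(\sigma_j-\sigma_l)\Gamma_{jl}$ for $j\le r$, which gives the second. $\square$

### A. Dependence on the Dual Gain

For $\theta D\prec Q$, define

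$$\Phi(Q,D)=\tfrac12\operatorname{Tr}Q-\tfrac12\operatorname{Tr}\big(Q^{1/2}(Q-\theta D)Q^{1/2}\big)^{1/2},$$

$$\Lambda_{\max}=\Phi(Q,D),\qquad \Lambda_{\min}=\Phi(\operatorname{Tr}Q,\operatorname{Tr}D),$$

where the last arguments are $1\times1$ matrices. The second trace in $\Phi$ is the matrix fidelity of $Q$ and $Q-\theta D$. The maximization of $f$ below is its known variational characterization [13].

**Theorem 3.4 (Faster Duals Reduce Risk):** Let $0<\theta<\theta_0$, and let $\Lambda_\gamma$ be the index of (1) at dual gain $\gamma$. Then $\Lambda_\gamma$ is convex and nonincreasing in $\gamma$, and

$$\lim_{\gamma\to0}\Lambda_\gamma=\Lambda_{\max},\qquad\lim_{\gamma\to\infty}\Lambda_\gamma=\Phi(\mathcal P(Q),\mathcal P(D)).$$

The value $\Lambda_{\max}$ is the index of the unconstrained gradient flow.

Let $\Gamma_0\succ0$ be the unique solution of $\Gamma_0(Q-\theta D)\Gamma_0=Q$. If $\Gamma_0$ commutes with $P$, then $\Lambda_\gamma$ is constant. Otherwise it is strictly decreasing.

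*Proof:* By (3), $4\Lambda_\gamma=\max(f-\gamma\psi)$ is a maximum of nonincreasing affine functions of $\gamma$. The function $f$ is strictly concave, and its only critical point is $\Gamma_0$, where

$$\Gamma_0^{-1}=Q^{-1/2}\big(Q^{1/2}(Q-\theta D)Q^{1/2}\big)^{1/2}Q^{-1/2}.$$

Thus $\max f=f(\Gamma_0)=4\Lambda_{\max}$, which settles the case $r=0$. The bounds $f(\Gamma_0)-\gamma\psi(\Gamma_0,I)\le4\Lambda_\gamma\le f(\Gamma_0)$ give the first limit.

As $\gamma\to\infty$, the maximizers of Theorem 3.2 stay in a fixed compact set. They satisfy $\gamma\psi\le f(\Gamma_0)$, since $\Lambda_\gamma\ge0$. By Lemma 3.3, $4\Lambda_\gamma$ therefore tends to the maximum of $f$ over matrices commuting with $P$. On such matrices, $f$ is unchanged when $(Q,D)$ is replaced by $(\mathcal P(Q),\mathcal P(D))$. After this replacement the unrestricted maximizer commutes with $P$, which gives the second limit.

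If $\Gamma_0$ commutes with $P$, Lemma 3.3 gives $\Lambda_\gamma=\Lambda_{\max}$ for all $\gamma$. Conversely, suppose $\Lambda_{\gamma_1}=\Lambda_{\gamma_2}$ with $\gamma_1<\gamma_2$. A maximizer $(\Gamma,\Xi)$ at $\gamma_2$ must then have $\psi=0$. Since $\psi$ is smooth and nonnegative, its gradient vanishes there, and hence so does that of $f$. Thus $\Gamma=\Gamma_0$, and $\Gamma_0$ commutes with $P$. $\square$

The dual time constant, which is invisible to the mean, is therefore a tuning parameter for risk.

### B. Dependence on the Constraints

Let $m$ and $M$ be the smallest and largest eigenvalues of $Q$. Define the *mismatch* between noise and cost by

$$\tilde D=D-\alpha Q,\qquad\alpha=\operatorname{Tr}D/\operatorname{Tr}Q,$$

and put

$$\mathcal E=\sum_{j,l=1}^n\frac{\tilde D_{jl}^2}{w_{jl}},\qquad w_{jl}=1+\frac{(\sigma_j-\sigma_l)^2}{mM}.$$

Any dual gain is absorbed into the $\sigma_j$.

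**Theorem 3.5 (Dimension-Free Estimate):** For the system (1) and $0<\theta<\theta_0$,

$$\boxed{\ \frac{\theta^2}{24M}\,\mathcal E\ \le\ \Lambda(\theta)-\Lambda_{\min}\ \le\ \frac{\beta^3\theta^2}{8m}\,\mathcal E.\ } \tag{7}$$

*Proof:* Since $D\preceq Q/\theta_0$, we have $\alpha\le1/\theta_0$, so $g=(1-\theta\alpha)^{-1/2}$ lies in $[1,\beta]$. Write $\Gamma=gI+Z$. Using $\operatorname{Tr}\tilde D=0$ and $Z\Gamma^{-1}Z=\Gamma-2gI+g^2\Gamma^{-1}$, we obtain

$$f(\Gamma)=4\Lambda_{\min}+\theta\operatorname{Tr}\tilde DZ-g^{-2}\operatorname{Tr}QZ\Gamma^{-1}Z. \tag{8}$$

For the upper bound, take the maximizer from Theorem 3.2. The quadratic term subtracted in (8) is at least $m\beta^{-3}\|Z\|_F^2$. Lemma 3.3 gives $\psi\ge\frac m{2\beta}\sum(w_{jl}-1)Z_{jl}^2$. Therefore

$$4(\Lambda-\Lambda_{\min})\le\sum_{j,l}\Big(\theta\tilde D_{jl}Z_{jl}-\frac m{2\beta^3}w_{jl}Z_{jl}^2\Big)\le\frac{\beta^3\theta^2}{2m}\mathcal E.$$

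For the lower bound, choose $Z_{jl}=\theta\tilde D_{jl}/(4Mw_{jl})$, and let $\Xi$ be the leading block of $\Gamma$. The identity $(1+s^2)^{-1}=\frac12\int_{\mathbb R} e^{-|t|}e^{\mathrm ist}dt$ shows that the matrix $(\tilde D_{jl}/w_{jl})$ is an average of unitary conjugates of $\tilde D$. Both $D$ and $\alpha Q$ lie between $0$ and $(M/\theta_0)I$, so $\|\tilde D\|\le M/\theta_0$.

It follows that $\|Z\|\le\frac14$ and $\Gamma,\Xi\succeq\frac34I$. By (3), (8) and Lemma 3.3,

$$4(\Lambda-\Lambda_{\min})\ge\theta\operatorname{Tr}\tilde DZ-\frac{4M}3\sum_{j,l}w_{jl}Z_{jl}^2=\frac{\theta^2}{6M}\mathcal E.\qquad\square$$

The ratio of the two constants in (7) depends only on $M/m$ and $\theta/\theta_0$. Up to that ratio, the avoidable risk is the part of the mismatch that couples modes of nearly equal frequency $\sigma_j$. Repeated singular values are never separated by a gain, which leads to the following limitations.

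**Corollary 3.6 (Multiplicities and Number of Constraints):** Let $0<\theta<\theta_0$.

(i) If $P$ has an eigenspace of codimension $d$, then $\Lambda\ge\Lambda_{\max}-\frac d2M(\beta-1)^2$ at every gain. One may always take $d=r$.

(ii) Let $n_+$ and $n_-$ count the positive and negative eigenvalues of $\tilde D$, and let $1\le r<n$. There is a constraint matrix of rank $r$ with $\lim_{\gamma\to\infty}\Lambda_\gamma=\Lambda_{\min}$ if and only if $r\ge\max(n_+,n_-)$.

*Proof:* (i) Let $\Pi$ project onto the eigenspace. Put $N=\Gamma_0-I$ and $\Gamma=I+\Pi N\Pi$, so that $\Gamma$ commutes with $P$ and $4\Lambda\ge f(\Gamma)$. Theorem 3.2 and identity (6), both for $r=0$, give $0\preceq N\preceq(\beta-1)I$ and

$$4\Lambda_{\max}-f(\Gamma)=\|Q^{1/2}\Gamma_0^{-1}(\Gamma-\Gamma_0)\Gamma^{-1/2}\|_F^2\le M\|N-\Pi N\Pi\|_F^2.$$

Now $N-\Pi N\Pi=(I-\Pi)N+\Pi N(I-\Pi)$. These two terms are orthogonal in the trace inner product, and each has rank at most $d$ and norm at most $\beta-1$. The right side is thus at most $2dM(\beta-1)^2$. The kernel of $P$ has codimension $r$.

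(ii) As $\gamma\to\infty$, $\mathcal E\to\|\mathcal P(\tilde D)\|_F^2$. By (7), the limit of $\Lambda_\gamma$ equals $\Lambda_{\min}$ exactly when $\mathcal P(\tilde D)=0$. This forces the quadratic form $\tilde D$ to vanish on $\ker S$. The largest subspaces on which it vanishes have dimension $n-\max(n_+,n_-)$, which proves necessity.

Conversely, choose such a subspace of dimension $n-r$. The compression of $\tilde D$ to its orthogonal complement has trace zero. It therefore has zero diagonal in some orthonormal basis $u_1,\dots,u_r$: pick a unit vector on which the form vanishes, and induct. The matrix $S$ with rows $j\,u_j^\top$ then gives $\mathcal P(\tilde D)=0$. $\square$

Bases with constant diagonal are used similarly in [14] to optimize convergence rates. Since $\tilde D$ has trace zero, $r=n-1$ always qualifies in (ii). Hence, for $n\ge2$, $\Lambda_{\min}$ and $\Lambda_{\max}$ are the exact infimum and supremum of the index over all constraint matrices.

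## IV. APPLICATION TO DISTRIBUTED OPTIMAL FREQUENCY REGULATION

### A. The Controller and Its Range of Risk

Consider $n\ge3$ buses with reserve costs $\frac12k_ip_i^2$, where $k_i>0$, and let $K=\operatorname{diag}(k_i)$. The buses communicate over a tree with incidence matrix $E_c$ and Laplacian $L=E_cE_c^\top$. Their injections are disturbed by independent noises of strengths $b_i>0$. With a common time constant $\tau$ and a common edge gain $\gamma$, the controller of [1, Sec. IV] in error coordinates is

$$\tau\dot\mu=-K^{-1}\mu-E_c\nu+\operatorname{diag}(b_i)\eta,\qquad\dot\nu=\gamma E_c^\top\mu,\qquad p=-K^{-1}\mu. \tag{9}$$

The running cost is $\frac12p^\top Kp$. Its steady-state mean is $\sum_ib_i^2/(4\tau)$ for every tree and gain.

After normalization, $Q=K^{-1}/\tau$, $D=\operatorname{diag}(b_i^2)/\tau$ and $P=\gamma L/\tau$. Thus $\theta_0=1/\max_ib_i^2k_i$ and $\alpha=\sum_ib_i^2/\sum_ik_i^{-1}$, and

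$$\Lambda_{\max}=\sum_i\frac{1-\sqrt{1-\theta b_i^2k_i}}{2\tau k_i},\qquad\Lambda_{\min}=\sum_i\frac{1-\sqrt{1-\theta\alpha}}{2\tau k_i}.$$

At the upper bound each bus carries its own exposure $b_i^2k_i$. At the lower bound all buses share the weighted average $\alpha$. The mismatch is $\tilde D=\operatorname{diag}(\delta_i)$ with $\delta_i=(b_i^2-\alpha/k_i)/\tau$, and we write $\bar\delta^2=\frac1n\sum_i\delta_i^2$.

### B. Stars and Paths

**Theorem 4.1 (Risk of Communication Trees):** Consider (9) with $0<\theta<\theta_0$.

(i) If all $b_i^2k_i$ are equal, the index is the same for every tree and gain. Otherwise it is strictly decreasing in $\gamma$ for every tree, and

$$\Lambda_{\max}-\Lambda_{\min}\ge\frac{\theta^2\bar\delta^2}{24M}\,n.$$

(ii) For a star, $\Lambda_\gamma\ge\Lambda_{\max}-M(\beta-1)^2$ at every gain.

(iii) For a path through the buses in any order,

$$\lim_{\gamma\to\infty}\Lambda_\gamma\le\Lambda_{\min}+\frac{\beta^3\theta^2\bar\delta^2}{8m}.$$

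(iv) Let $\gamma>0$ and $\zeta=\sqrt{\gamma/(\tau mM)}$. On average over all orderings of the path, and hence for at least one ordering,

$$\Lambda_\gamma\le\Lambda_{\min}+\frac{\beta^3\theta^2\bar\delta^2}{8m}\Big(1+6\pi n\,\frac{\log(1+2\sqrt\zeta)}\zeta\Big).$$

*Proof:* (i) Here $\Gamma_0=\operatorname{diag}\big((1-\theta b_i^2k_i)^{-1/2}\big)$. A diagonal matrix commutes with the Laplacian of a connected graph exactly when it is scalar, so Theorem 3.4 gives the dichotomy. The gap follows from (7) as $\gamma\to0$, since then $\mathcal E\to n\bar\delta^2$.

(ii) The Laplacian of a star has the eigenvalue $1$ with multiplicity $n-2$. Apply Corollary 3.6(i) with $d=2$.

(iii) Number the buses along the path and the modes from $0$ to $n-1$. Then $\sigma_j=2\sqrt{\gamma/\tau}\,\sin\frac{\pi j}{2n}$, with eigenvectors

$$u_0(i)=n^{-1/2},\qquad u_j(i)=\sqrt{2/n}\,\cos\frac{\pi j(i-1/2)}n\quad(j\ge1).$$

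Since $\sum_i\delta_i=0$, we have $u_j^\top\tilde Du_j=\frac1n\sum_i\delta_i\cos\frac{2\pi j(i-1/2)}n$. In modulus, this is at most the $j$th normalized discrete Fourier coefficient of $\delta$. Parseval's identity gives

$$\sum_j(u_j^\top\tilde Du_j)^2\le\bar\delta^2. \tag{10}$$

The $\sigma_j$ are distinct, so all other terms of $\mathcal E$ vanish as $\gamma\to\infty$. Now apply (7).

(iv) Under a uniformly random ordering, each $\delta_i$ has mean zero and variance $\bar\delta^2$, and distinct entries have covariance $-\bar\delta^2/(n-1)$. For $j\ne l$, orthogonality of $u_j$ and $u_l$ gives

$$\mathbb E(u_j^\top\tilde Du_l)^2=\frac{n\bar\delta^2}{n-1}\sum_iu_j(i)^2u_l(i)^2\le\frac{2\bar\delta^2}{n-1}\le\frac{3\bar\delta^2}n.$$

For $j>l$, put $s=j-l$ and $t=2n-j-l$. This map is injective, $1\le s\le t\le2n$, and

$$\sigma_j-\sigma_l=4\sqrt{\gamma/\tau}\,\sin\frac{\pi s}{4n}\sin\frac{\pi t}{4n}\ge\sqrt{\gamma/\tau}\,\frac{st}{n^2}.$$

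Let $a=\pi n^2/(2\zeta)$. Comparison with an integral gives

$$\sum_{s=1}^t\frac1{1+\zeta^2s^2t^2/n^4}\le\min\Big(t,\frac at\Big)\le\frac{2a}{t+\sqrt a}.$$

Summing over $t$, we find

$$\sum_{j\ne l}\frac1{w_{jl}}\le4a\log\Big(1+\frac{2n}{\sqrt a}\Big)\le\frac{2\pi n^2}\zeta\log(1+2\sqrt\zeta).$$

Together with (10), this gives $\mathbb E\,\mathcal E\le\bar\delta^2\big(1+6\pi n\zeta^{-1}\log(1+2\sqrt\zeta)\big)$, and (7) completes the proof. $\square$

To see how these bounds scale, fix $\tau$ and $\theta$. Suppose that $k_i$ and $b_i$ stay in a compact subset of $(0,\infty)$, that $\theta/\theta_0$ stays away from one, and that $\bar\delta^2$ stays away from zero. The range $\Lambda_{\max}-\Lambda_{\min}$ then grows linearly in $n$.

A star recovers only a fraction $O(1/n)$ of this range, however large the gain. A randomly ordered path recovers, on average, all but a fraction $O(1/n+\gamma^{-1/2}\log\gamma)$ for $\gamma\ge2$. A gain independent of $n$ therefore captures most of the benefit in large networks. This ranking reverses the one given by algebraic connectivity, for which the star is the best tree and the path the worst.

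When all $b_i=b$, both bounds have the form

$$\frac{nb^2}{4\tau}\,\theta+\frac{nb^4\bar k}{16\tau}\,\theta^2+O(\theta^3).$$

The first coefficient is the squared $\mathcal H_2$ norm of [1]. In the second, $\bar k$ is the *arithmetic* mean of the $k_i$ for $\Lambda_{\max}$ and their *harmonic* mean for $\Lambda_{\min}$.

## V. CONCLUSIONS

For linear primal-dual methods with primal noise, the constraints leave the mean cost unchanged but generally alter its fluctuations. For $0<\theta<\theta_0$, we found the exact range of the risk-sensitive index and estimated its excess over the minimum, for every constraint matrix, up to dimension-free factors. For large heterogeneous frequency controllers with uniform time constants, the star and the high-gain path lie near opposite ends of this range.

We have not treated nonquadratic costs, inequality constraints, dual noise or augmentation. Delays and sampling would limit the usable dual gain. It also remains open whether unequal edge gains always allow some tree to approach $\Lambda_{\min}$ arbitrarily closely at a fixed network size.
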